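\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}

\title{Singular recursive utility for consumption of finite mean:\\ a short proof of the Dahl--{\O}ksendal theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Dahl and {\O}ksendal for singular BSDEs. The coefficients are bounded and Lipschitz in the mean, the terminal value is integrable, and total consumption has finite mean. The last condition is implicit in the original proof, and we show that it cannot be omitted. Our argument is one $L^1$ contraction estimate, with time measured by expected consumption. It needs neither the square integrability hypothesis nor the continuity of consumption assumed in the original theorem. We also shorten the proof of the accompanying sufficient maximum principle, for a continuous candidate control, concave data and square integrable solutions.
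\end{abstract}

\section{Introduction}

Suppose that an agent consumes at the rate $c(t)$. In the model of Duffie and Epstein (1992), the utility $Y(t)$ of the remaining consumption depends on its own future values:
\[
Y(t)=E\Big[\int_t^T g(s,Y(s),c(s))\,ds\,\Big|\,\mc F_t\Big].
\]
If cumulative consumption $\xi$ is not absolutely continuous, there is no rate to insert. For this case, Dahl and {\O}ksendal (2017) introduced the \emph{singular recursive utility}
\[
Y(t)=E\Big[\int_t^T g(s,Y(s),\xi(s))\,d\xi(s)\,\Big|\,\mc F_t\Big],
\]
which leads to a \emph{singular backward stochastic differential equation} (BSDE). Their basic result, Theorem 3.1 of their paper, is that this BSDE has a unique solution, also with a drift term and a terminal value, under a Lipschitz condition in the mean.

Their proof, the only one we know of, constructs a Picard sequence and bounds mixed iterated $d\xi$- and $ds$-integrals by semimartingale calculus. It then passes to the limit and regularizes the limit. Uniqueness is proved separately, from a classical and a stochastic Gr\"onwall inequality.

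All of this can be replaced by one application of Tonelli's theorem. The point is that the Lipschitz condition involves $\xi$, on its right-hand side, only through the \emph{deterministic} function $E[\xi(t)]$. This function and $t$ combine into a single clock $A$, and the equation becomes a contraction in $L^1(e^{2A}dA\,dP)$. Stochastic calculus enters only at the end, to represent a martingale.

The tools are classical, and our contribution is the choice of clock and space. Exponential weights go back to Bielecki (1956) and are standard for BSDEs, see El Karoui et al.\ (1997). The fixed point formulation by conditional expectations is that of Duffie and Epstein (1992). Closest to our argument is Antonelli (1993), who solves such equations in $L^1$ when the integrator has uniformly bounded variation. Barrasso and Russo (2017) use a contraction on equivalence classes of processes in an $L^2$ setting, and Cohen and Elliott (2012) study deterministic Stieltjes integrators.

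Other related papers are Pardoux and Zhang (1998), Li et al.\ (2022) and Hu et al.\ (2026). They treat random increasing integrators under pathwise conditions on the driver, using It\^o's formula for the square of the solution with a random weight of the type $e^{\beta\xi(t)}$. Such a weight need not be integrable here, and we use none of these results.

The paper is arranged as follows. Section~\ref{sec:problem} fixes the setting. In Section~\ref{sec:bsde} we prove the theorem, for bounded coefficients that are Lipschitz in the mean, an integrable terminal value and $E[\xi(T)]<\infty$, and we remove the continuity of $\xi$. Section~\ref{sec:max} gives a short proof of the sufficient maximum principle of Dahl and {\O}ksendal, under their continuity and concavity conditions, for square integrable solutions. Section~\ref{sec:example} shows that $E[\xi(T)]<\infty$ cannot be omitted from the existence theorem, and that its solution need not be square integrable.

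\section{Problem formulation}\label{sec:problem}

Fix $T<\infty$. A probability space $(\Omega,\mc F,P)$ carries a Brownian motion $B$ and an independent Poisson random measure $N$, whose L\'evy measure satisfies $\int\zeta^2\nu(d\zeta)<\infty$. Write $\tilde N$ for the compensated measure and $\{\mc F_t\}$ for the augmented filtration of $B$ and $N$. Martingales are taken c\`adl\`ag, and $\int_t^T$ means $\int_{(t,T]}$. The set $\mc A$ of \emph{consumption processes} consists of the adapted, c\`adl\`ag, non-decreasing $\xi$ with $\xi(0)=0$.

We use the martingale representation theorem in the following form (Jacod and Shiryaev (2003), Theorem III.4.34). Every martingale $M$ with $M(0)=0$ can be written
\begin{equation}\label{eq:rep}
M(t)=\int_0^t Z(s)\,dB(s)+\int_0^t\!\int_{\mb R}K(s,\zeta)\,\tilde N(ds,d\zeta),
\end{equation}
where $Z,K$ are predictable and both integrals exist as local martingales. The continuous martingale part of $M$ determines $Z$ up to $dt\,dP$-null sets, and the jumps of $M$ determine $K$ up to $dt\,\nu(d\zeta)\,dP$-null sets.

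Let $\xi\in\mc A$, and let $X_\xi$ be an $\mc F_T$-measurable random variable. Let $g(t,y,\xi,\omega)$ and $b(t,y,\omega)$ be bounded and jointly measurable, with the progressive $\sigma$-algebra in $(t,\omega)$. The \emph{singular BSDE with drift} is
\begin{equation}\label{eq:bsde}
\begin{aligned}
dY(t)&=g(t,Y(t),\xi(t))\,d\xi(t)+b(t,Y(t))\,dt\\
&\qquad-Z(t)\,dB(t)-\int_{\mb R}K(t,\zeta)\,\tilde N(dt,d\zeta),\\
Y(T)&=X_\xi .
\end{aligned}
\end{equation}
The sign convention of the introduction is obtained by changing the signs of $g$ and $b$, which affects none of our hypotheses. For a progressive process $U$, put
\[
F^U(t)=\int_0^t g(s,U(s),\xi(s))\,d\xi(s)+\int_0^t b(s,U(s))\,ds .
\]

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:bsde} is a triple $(Y,Z,K)$ such that $Y$ is adapted and c\`adl\`ag, the process $M$ in \eqref{eq:rep} is a martingale, and
\[
Y=Y(0)+F^Y-M,\qquad Y(T)=X_\xi .
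\]
\end{definition}

This is the usual notion, as in Li et al.\ (2022), and it includes all square integrable solutions. Uniqueness refers to indistinguishability for $Y$ and to the null sets above for $Z$ and $K$.

\section{The singular BSDE with drift}\label{sec:bsde}

\begin{theorem}\label{thm:main}
(Existence and uniqueness) Let $g$ and $b$ be bounded, let $E[|X_\xi|]<\infty$, and let $\xi\in\mc A$ be continuous with $E[\xi(T)]<\infty$. Suppose there are $C_1,C_2>0$ such that, for all $t\in[0,T]$ and all progressive $U,V$,
\begin{equation}\label{eq:lip}
\begin{aligned}
&E\Big[\int_t^T|g(s,U(s),\xi(s))-g(s,V(s),\xi(s))|\,d\xi(s)\Big]\\
&\hspace{4cm}\le C_1E\Big[\int_t^T E[|U(s)-V(s)|]\,d\xi(s)\Big],\\
&E\Big[\int_t^T|b(s,U(s))-b(s,V(s))|\,ds\Big]\le C_2\int_t^T E[|U(s)-V(s)|]\,ds .
\end{aligned}
\end{equation}
Then \eqref{eq:bsde} has exactly one solution $(Y,Z,K)$.
\end{theorem}

\begin{proof}
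Put $A(t)=C_1E[\xi(t)]+C_2t$. This function is deterministic and increasing, and it is continuous by dominated convergence. We have $E[\int v\,d\xi]=\int v\,dE[\xi]$ for every deterministic Borel function $v\ge0$, since this holds for indicators of intervals. Adding the inequalities \eqref{eq:lip} therefore gives
\begin{equation}\label{eq:clock}
E\Big[\int_t^T|d(F^U-F^V)|\Big]\le\int_t^T E[|U(s)-V(s)|]\,dA(s).
\end{equation}
Let $\mb L$ be the $L^1$ space of progressive processes with the norm
\[
\|U\|=\int_0^T E[|U(t)|]\,e^{2A(t)}\,dA(t).
\]
For any progressive $U$, define the adapted c\`adl\`ag process
\[
\Phi U(t)=F^U(t)+E[X_\xi-F^U(T)\,|\,\mc F_t].
\]
Since $|F^U|$ is bounded by a constant times $\xi(T)+T$, we have $\Phi U\in\mb L$. If $\|U-V\|=0$, then \eqref{eq:clock} with $t=0$ shows that $F^U$ and $F^V$ are indistinguishable, and hence so are $\Phi U$ and $\Phi V$.

Now $\Phi U(t)-\Phi V(t)=-E[\int_t^T d(F^U-F^V)\,|\,\mc F_t]$. By \eqref{eq:clock} and Tonelli's theorem,
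\begin{equation}\label{eq:contraction}
\|\Phi U-\Phi V\|\le\int_0^T E[|U(s)-V(s)|]\Big(\int_{(0,s)}e^{2A}\,dA\Big)dA(s)\le\tfrac12\|U-V\|,
\end{equation}
because the inner integral equals $\frac12(e^{2A(s)}-1)$.

By Banach's theorem, $\Phi$ fixes exactly one equivalence class in $\mb L$. It maps all members of this class to the same c\`adl\`ag process $Y$, which is itself a member. So $\Phi Y=Y$ up to indistinguishability. Any other process with $Y'=\Phi Y'$ lies in $\mb L$, hence in the fixed class, and so $Y'=\Phi Y'=Y$.

Finally, $Y=\Phi Y$ says precisely that $Y-F^Y$ is a martingale and $Y(T)=X_\xi$. By \eqref{eq:rep}, this holds if and only if $(Y,Z,K)$ solves \eqref{eq:bsde} for some pair $(Z,K)$, and that pair is unique.
\end{proof}

\begin{remark}\label{rem:compare}
{\rm Dahl and {\O}ksendal do not list $E[\xi(T)]<\infty$ among their hypotheses, but their bound on the Picard iterates is expressed in powers of $E[\xi(T)]$. Without this condition the statement is false (Example~\ref{ex}). They assume in addition that
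\begin{equation}\label{eq:extra}
E\Big[X_\xi+\int_0^Tg(s,0,\xi(s))\,d\xi(s)+\int_0^Tb(s,Y(s))\,ds\,\Big|\,\mc F_t\Big]
\end{equation}
is square integrable, which we do not need. Their statement makes no integrability claim about $(Z,K)$, but their proof infers from \eqref{eq:extra} that the martingale to be represented is square integrable. Example~\ref{ex} shows that this inference fails in general. It is valid when $\xi(T)\in L^2$, by part (ii) below.}
\end{remark}

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:main}, except that $\xi\in\mc A$ may have jumps.
\begin{itemize}
\item[(i)] Equation \eqref{eq:bsde} still has exactly one solution.
\item[(ii)] Suppose also that $\xi(T)\in L^2$, and that \eqref{eq:extra} is square integrable or, equivalently, $X_\xi\in L^2$. Then
\[
E\Big[\sup_{t\le T}Y(t)^2+\int_0^TZ(t)^2dt+\int_0^T\!\int_{\mb R}K(t,\zeta)^2\nu(d\zeta)\,dt\Big]<\infty .
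\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) Continuity was used only for the inner integral in \eqref{eq:contraction}. Replace the weight $e^{2A(t)}$ by $e^{2A(t-)}$. The measure $dA$ is the image of Lebesgue measure on $(0,A(T)]$ under $\tau(r)=\inf\{t:A(t)\ge r\}$, and $A(\tau(r)-)\le r\le A(\tau(r))$. Hence
\[
\int_{(0,s)}e^{2A(t-)}\,dA(t)\le\int_0^{A(s-)}e^{2r}\,dr\le\tfrac12e^{2A(s-)},
\]
and the rest of the proof is unchanged.

(ii) As $g$ and $b$ are bounded, $\sup_t|F^Y(t)|\in L^2$. Thus $M(T)=Y(0)+F^Y(T)-X_\xi\in L^2$, and Doob's inequality and the It\^o isometry give the claim.
\end{proof}

No bound on the size of the jumps is needed in (i). This reflects the fact that $g$ is evaluated at $Y(t)$ in \eqref{eq:bsde}, and not at $Y(t-)$ as in Cohen and Elliott (2012).

\section{Maximizing the utility}\label{sec:max}

We turn to Theorem 5.1 of Dahl and {\O}ksendal (2017). This section is independent of the previous one. The filtration is now that of $B$ alone, and $b$ denotes the drift of a cash flow. The controlled system is
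\begin{equation}\label{eq:state}
\begin{aligned}
dX&=b(t,X)\,dt+\sigma(t,X)\,dB+\theta(t,X)\,d\xi, & X(0)&=x_0,\\
dY&=-g_1(t,X,Y,Z,\xi)\,dt-g_2(t,Y,\xi)\,d\xi+Z\,dB, & Y(T)&=h(X(T)),
\end{aligned}
\end{equation}
and the functional to be maximized is
\[
J(\xi)=E\Big[\int_0^Tf(t,X(t))\,dt+\varphi(X(T))\Big]+\psi(Y(0)).
\]
Here $b,\sigma,\theta,f,g_1,g_2$ are differentiable in $(x,y,z)$ with bounded derivatives, and $f,g_1,g_2$ are bounded. The functions $h,\varphi,\psi$ are concave and $C^1$, and $\psi'\ge0$. Put
\[
H_1=f+bp+\sigma q+\lambda g_1,\qquad H_2=p\theta+\lambda g_2 .
\]
The adjoint equations are
\begin{equation}\label{eq:adjoint}
\begin{aligned}
dp&=-\partial_xH_1\,dt-\partial_xH_2\,d\xi+q\,dB, & p(T)&=\varphi'(X(T))+\lambda(T)h'(X(T)),\\
d\lambda&=\partial_yH_1\,dt+\partial_yH_2\,d\xi+\partial_zH_1\,dB, & \lambda(0)&=\psi'(Y(0)).
\end{aligned}
\end{equation}
We call solutions \emph{square integrable} if the suprema of $|X|,|Y|,|p|,|\lambda|$ lie in $L^2(P)$ and $Z,q\in L^2(dt\,dP)$. The original paper leaves the class of solutions unspecified and passes to limits by dominated convergence. We make the usual class an explicit assumption, and use it only in the last step of the proof.

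Let $\hat\xi\in\mc A$ have associated solutions $\hat u=(\hat X,\hat Y,\hat Z)$ and $\hat p,\hat q,\hat\lambda$. For a process $u=(x,y,z)$ and $\xi\in\mc A$, the integrated Hamiltonian is the random variable
\[
\mc H(u,\xi)=\int_0^TH_1(t,u,\xi,\hat p,\hat q,\hat\lambda)\,dt+\int_0^TH_2(t,u,\xi,\hat p,\hat\lambda)\,d\xi .
\]
The last two conditions below are the original ones, integrated over $[0,T]$.

\begin{theorem}\label{thm:max}
(Sufficient maximum principle) In the setting above, let $\hat\xi\in\mc A$ have square integrable solutions of \eqref{eq:state}--\eqref{eq:adjoint}. Suppose that
\begin{itemize}
\item $\hat\xi$ is continuous;
\item $(u,\xi)\mapsto\mc H(u,\xi)$ is a.s.\ concave;
\item $\mc H(\hat u,\xi)\le\mc H(\hat u,\hat\xi)$ a.s., for every $\xi\in\mc A$.
\end{itemize}
Then $J(\xi)\le J(\hat\xi)$ for every $\xi\in\mc A$ for which \eqref{eq:state} has a square integrable solution.
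\end{theorem}

\begin{proof}
Let $u=(X,Y,Z)$ correspond to $\xi$. A hat denotes evaluation along $(\hat u,\hat\xi)$, and a tilde denotes a difference, as in $\tilde u=u-\hat u$.

For $\varepsilon>0$, put $\xi_\varepsilon=(\hat\xi+\varepsilon\xi)/(1+\varepsilon)\in\mc A$. Then $(\hat u,\xi_\varepsilon)$ is a convex combination of $(\hat u-\varepsilon\tilde u,\hat\xi)$ and $(u,\xi)$, so
\[
\mc H(\hat u-\varepsilon\tilde u,\hat\xi)+\varepsilon\mc H(u,\xi)\le(1+\varepsilon)\mc H(\hat u,\xi_\varepsilon)\le(1+\varepsilon)\mc H(\hat u,\hat\xi).
\]
Rearrange, divide by $\varepsilon$ and let $\varepsilon=1/n\to0$. Since the coefficients have bounded derivatives, dominated convergence along each path gives
\begin{equation}\label{eq:tangent}
\mc H(u,\xi)-\mc H(\hat u,\hat\xi)\le D:=\int_0^T\nabla_u\hat H_1\cdot\tilde u\,dt+\int_0^T\nabla_u\hat H_2\cdot\tilde u\,d\hat\xi .
\end{equation}

The processes $\hat p$ and $\hat\lambda$ are continuous, so the product rule has no jump terms:
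\begin{align*}
d(\hat p\tilde X-\hat\lambda\tilde Y)
&=(\hat p\tilde b+\hat q\tilde\sigma+\hat\lambda\tilde g_1)\,dt+(\hat p\theta+\hat\lambda g_2)\,d\xi-(\hat p\hat\theta+\hat\lambda\hat g_2)\,d\hat\xi\\
&\quad-\nabla_u\hat H_1\cdot\tilde u\,dt-\nabla_u\hat H_2\cdot\tilde u\,d\hat\xi+dL,
\end{align*}
where $L(t)=\int_0^t(\hat p\tilde\sigma+\hat q\tilde X-\hat\lambda\tilde Z-\tilde Y\partial_z\hat H_1)\,dB$. Adding $\tilde f\,dt$, integrating and using \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:product}
\int_0^T\tilde f\,dt+\big[\hat p\tilde X-\hat\lambda\tilde Y\big]_0^T=\mc H(u,\xi)-\mc H(\hat u,\hat\xi)-D+L(T)\le L(T).
\end{equation}

The equation for $\hat\lambda$ is linear and homogeneous, with a continuous driving semimartingale and $\hat\lambda(0)\ge0$. Hence $\hat\lambda\ge0$. By the boundary conditions and the concavity of $h,\varphi,\psi$,
\begin{align*}
\big[\hat p\tilde X-\hat\lambda\tilde Y\big]_0^T
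&=\varphi'(\hat X(T))\tilde X(T)+\psi'(\hat Y(0))\tilde Y(0)\\
&\quad+\hat\lambda(T)\big\{h'(\hat X(T))\tilde X(T)-h(X(T))+h(\hat X(T))\big\}\\
&\ge\varphi(X(T))-\varphi(\hat X(T))+\psi(Y(0))-\psi(\hat Y(0)).
\end{align*}

Finally, $|\tilde\sigma|\le c|\tilde X|$ and $|\partial_z\hat H_1|\le c|\hat\lambda|$ for a constant $c$. So each term in the integrand of $L$ is a process with square integrable supremum times a process in $L^2(dt\,dP)$. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities show that $L$ is a martingale. Taking expectations in \eqref{eq:product} gives $J(\xi)\le J(\hat\xi)$.
\end{proof}

\begin{remark}
{\rm The duality computation is that of Dahl and {\O}ksendal, with their three separate estimates merged into one pathwise inequality. Inequality \eqref{eq:tangent} is a form of the supergradient argument from deterministic sufficiency theorems, see Seierstad and Syds{\ae}ter (1977). It avoids the Fr\'echet derivative with respect to $\xi$ used in the original proof.}
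\end{remark}

\section{An example}\label{sec:example}

We return to equation \eqref{eq:bsde} and prove the two negative claims of Remark~\ref{rem:compare}.

\begin{example}\label{ex}
{\rm Let $T=2$, $b=0$ and $X_\xi=0$. Let $\eta\ge1$ be a finite $\mc F_1$-measurable random variable, put $\kappa(y)=\max\{-1,\min\{y,1\}\}$, and define
\[
\xi(t)=\eta\,(t-1)^+,\qquad g(t,y)=\mathbf 1_{(1,2]}(t)\big\{\sin(2\pi t)+(t-1)\kappa(y/\eta)\big\}.
\]
The driver is bounded, predictable, Lipschitz in $y$ and uniformly continuous in $t$. On $(1,2]$ we have
\begin{equation}\label{eq:exlip}
|g(s,y)-g(s,y')|\,d\xi(s)\le|y-y'|\,ds\le|y-y'|\,d\xi(s),
\end{equation}
so \eqref{eq:lip} holds with $C_1=C_2=1$. The expression \eqref{eq:extra} is zero. Thus all the hypotheses stated by Dahl and {\O}ksendal hold, whatever the law of $\eta$.

For $t\in[1,2]$, let
\[
w(t)=-\int_t^2e^{((t-1)^2-(s-1)^2)/2}\sin(2\pi s)\,ds .
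\]
Then $|w|\le1$, $w(2)=0$ and $w'=\sin(2\pi t)+(t-1)w$. Hence $\eta w(t)=-\int_t^2g(s,\eta w(s))\,d\xi(s)$. Moreover $w(1)<0$, since $e^{-r^2/2}$ is strictly decreasing on $[0,1]$.

Let $(Y,Z,K)$ be any solution, and put $v_n(t)=E[\mathbf 1_{\{\eta\le n\}}|Y(t)-\eta w(t)|]$ for $t\in[1,2]$. This function is bounded. Conditioning the equation on $\mc F_t$ and using \eqref{eq:exlip} gives $v_n(t)\le\int_t^2v_n(s)\,ds$, so $v_n=0$ for every $n$. Therefore $Y(1)=w(1)\eta$. Since $F^Y$ vanishes on $[0,1]$, the martingale $M$ of Definition~\ref{def:sol} satisfies
\[
M(1)=Y(0)-w(1)\eta,
\]
where $Y(0)$ is a constant. There are two consequences.
\begin{itemize}
\item If $E[\eta]=\infty$, then \eqref{eq:bsde} has no solution. So $E[\xi(T)]<\infty$ cannot be omitted from Theorem~\ref{thm:main}.
\item If $E[\eta]<\infty$ and $E[\eta^2]=\infty$, then Theorem~\ref{thm:main} gives a unique solution, and its martingale part is not square integrable. So the original hypotheses, even with $E[\xi(T)]<\infty$, do not give square integrable $(Z,K)$.
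\end{itemize}
For the opposite sign convention in \eqref{eq:bsde}, replace $g$ by $-g$.}
\end{example}

\begin{thebibliography}{99}

\bibitem{An} Antonelli, F. (1993). Backward-forward stochastic differential equations. \emph{Ann. Appl. Probab.} 3, 777--793.

\bibitem{BR} Barrasso, A. and Russo, F. (2017). Martingale driven BSDEs, PDEs and other related deterministic problems. arXiv:1707.07879.

\bibitem{Bi} Bielecki, A. (1956). Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III} 4, 261--264.

\bibitem{CE} Cohen, S. N. and Elliott, R. J. (2012). Existence, uniqueness and comparisons for BSDEs in general spaces. \emph{Ann. Probab.} 40, 2264--2297.

\bibitem{DO} Dahl, K. R. and {\O}ksendal, B. (2017). Singular recursive utility. \emph{Stochastics} 89. arXiv:1504.08170.

\bibitem{DE} Duffie, D. and Epstein, L. G. (1992). Stochastic differential utility. \emph{Econometrica} 60, 353--394.

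\bibitem{EPQ} El Karoui, N., Peng, S. and Quenez, M. C. (1997). Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1--71.

\bibitem{HLT} Hu, Y., Liu, G. and Tang, S. (2026). Vector- and operator-valued backward stochastic equations with finite-variation drivers and a maximum principle for singular stochastic control in infinite dimensions. arXiv:2610.01545.

\bibitem{JS} Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem{LLR} Li, L., Liu, R. and Rutkowski, M. (2022). Well-posedness and penalization schemes for generalized BSDEs and reflected generalized BSDEs. arXiv:2212.12854.

\bibitem{PZ} Pardoux, E. and Zhang, S. (1998). Generalized BSDEs and nonlinear Neumann boundary value problems. \emph{Probab. Theory Related Fields} 110, 535--558.

\bibitem{SS} Seierstad, A. and Syds{\ae}ter, K. (1977). Sufficient conditions in optimal control theory. \emph{Internat. Econom. Rev.} 18, 367--391.

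\end{thebibliography}

\end{document}
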